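# Near-Optimal Model Selection for Multitask Bandit Learning Through Random Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns many tasks online rarely knows how they are related, and hence which multitask algorithm to trust. We give a black-box method for making this choice. Suppose one of $N$ given algorithms has regret $\sqrt{CMT}+\Gamma$ on $M$ tasks over $T$ rounds, where $C$ bounds both the shared and the single-task complexity, and $\Gamma$ is paid task by task. For any tuning parameter $H\ge1$, our master algorithm has regret $\tilde O(N^2(H+CMT/H+\Gamma+M))$. It does not know $C$, $\Gamma$, or which algorithm is right. Existing masters pay $\Gamma^2/H$ in place of $\Gamma$. The trade-off that remains is unavoidable even for identical tasks, so heterogeneity adds nothing to the price of model selection, up to logarithms. The tasks may be arbitrary stochastic bandit, contextual bandit, or episodic reinforcement learning problems, and they may arrive in any fixed order. As consequences, model selection is free once $M\ge\sqrt C$ tasks share a model class, and the known-$\epsilon$ minimax regret of $\epsilon$-multi-player bandits is attainable without knowing $\epsilon$. We also show that any transfer algorithm can be protected against negative transfer for the regret of a single task.

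## 1 Introduction

A recommender serves many users, and a fleet of robots works in many homes. Each user or home is an online learning task. The tasks may have nearly equal rewards, share a representation, or be well served by one pretrained policy. Algorithms exist for each of these situations, but an algorithm built on the wrong assumption can have linear regret.

Wang et al. (2021) studied this difficulty for $M$ players facing $K$-armed bandits whose means differ by at most $\epsilon$. They found the minimax regret for known $\epsilon$. For unknown $\epsilon$, they combined copies of their algorithm using Corral (Agarwal et al., 2017). This lost a factor of $\sqrt K$ in the worst case, and they conjectured that the loss may be unavoidable. There is good precedent for that view: with one task, combining algorithms of regrets $R_1<R_2$ while preserving $R_1$ can raise $R_2$ to $R_2^2/R_1$ (Lattimore, 2015; Marinov and Zimmert, 2021).

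We show that with many tasks, this obstacle applies only to the shared part of the regret. The reason does not depend on any particular notion of similarity. Regret is nonnegative on every task, so an algorithm's total regret can be tested on a small random sample of tasks.

Our contributions are the following.

- **A general model selection theorem.** Our master, AuditAgg, combines arbitrary multitask learners and preserves the per-task part of the best learner's regret (Theorem 4). It needs only expected regret bounds, and it is not told what they are. For a fixed number of learners, its trade-off is optimal up to logarithms (Theorem 6).
- **Protection against negative transfer.** Any multitask algorithm can be given the worst-case guarantee of independent learning. Up to logarithmic factors, the cost is the regret of one task, however many tasks there are (Theorem 5). This cost is necessary.
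- **Applications.** We obtain a sharp threshold on the number of tasks at which single-task model selection becomes free, a refutation of the conjecture above, and adaptation to the unknown rank of a shared representation (Section 4).

## 2 Problem Specification

There are $M$ players, each with its own task. When player $p$ makes a decision $\pi$, it receives a reward in $[0,1]$ with mean $\mu^p(\pi)$, and possibly other observations. This feedback is drawn independently from a fixed distribution that depends only on $(p,\pi)$. A decision may be an arm, a contextual bandit policy, or a policy for one episode of a Markov decision process. We assume no relation between the tasks.

**Interaction protocol.** We use the protocol of Wang et al. (2022). In round $t$, a nonempty set $\mathcal P_t\subseteq[M]$ of active players is revealed. Each makes one decision, and all feedback is then shared. The *schedule* $(\mathcal P_t)$ is fixed in advance but unknown. Player $p$ is active $T_p$ times, and a bound $P\ge\max\{2,\sum_pT_p\}$ is known. In the *concurrent* schedule, every player is active in each of $T$ rounds, and $P=MT$.

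**Performance measure.** Let $\mu^p_*=\sup_\pi\mu^p(\pi)$. The *gap* of $\pi$ for player $p$ is $\mu_*^p-\mu^p(\pi)$. The collective regret $\mathcal R$ is the sum of the gaps of all decisions made.

**Base learners.** A *learner* can be started on any set $S\subseteq[M]$. It then makes the decisions of the players in $S$, which we call its *steps*, and sees only their activations and feedback. We are given a list of learners $\mathcal A_1,\dots,\mathcal A_N$.

A *thinning* of the schedule is obtained by discarding all rounds before some round and then, for some integers $1\le a\le Q$, keeping only activations $a,a+Q,a+2Q,\dots$ of each player. A thinning of the concurrent schedule is simply a shorter concurrent schedule.

**Definition 1.** Fix the tasks and the schedule, and let $C\ge1$ and $\Gamma\ge0$. The list has *profile* $(C,\Gamma)$ if it contains learners $\mathcal A_{\rm solo}$ and $\mathcal A_{\rm group}$, possibly equal, with these properties.

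- **(S)** For every $p$ and $s\le T_p$, the learner $\mathcal A_{\rm solo}$ started on $\{p\}$ has expected regret at most $\sqrt{Cs}$ in its first $s$ steps.
- **(G)** For every $q\in(0,1]$, let $S$ contain each player independently with probability $q$. On every thinning, $\mathcal A_{\rm group}$ started on $S$ has expected regret at most $\sqrt{CqP}+q\Gamma$.

We call $\sqrt{CP}$ the *shared* regret and $\Gamma$ the *private* regret. In the concurrent case, a bound of $\sqrt{CmT}+mb$ on every set of $m$ players gives (G) with $\Gamma=Mb$, by Jensen's inequality. Nothing is assumed about the other learners in the list.

**Miscellaneous notations.** We write $x_+=\max\{x,0\}$, $P(S)=\sum_{p\in S}T_p$, and $\Lambda=\lceil4\log_2(2NP)\rceil$. The notation $O$ hides universal constants, and $\tilde O$ also hides logarithmic factors.

**Baseline: single-task masters.** One can treat all $M$ tasks as one and apply Corral or regret balancing (Pacchiano et al., 2020). For a base learner with regret $R$ growing as $\sqrt T$, these give bounds of the form $H+R^2/H$, up to logarithms and factors of $N$. With $R=\sqrt{CP}+\Gamma$, this has order
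$$H+\frac{CP}{H}+\frac{\Gamma^2}{H}.\tag{1}$$
Since $\Gamma$ grows linearly in $M$, the last term is quadratic in $M$.

### 2.1 Why should many tasks help?

**Example 2 (informal).** Suppose an algorithm plays arm 1 for everyone, while a fraction $\alpha$ of the players have an arm that is better by $\Delta$. Its regret is $\alpha\Delta MT$. To notice this, it suffices to explore $K$ arms to accuracy $\Delta$ for about $1/\alpha$ random players, at a cost of about $K/(\alpha\Delta)$. The product of the two quantities is $KMT$, whatever $\alpha$ and $\Delta$ are. For independent learners, the corresponding product in (1) is $KM^2T$.

A general method faces three further problems. The scales $\alpha$ and $\Delta$ are unknown. Small gaps can be detected only by a group of players. Finally, the learners used for testing may themselves be wrong.

## 3 Multitask Model Selection

### 3.1 Algorithm: AuditAgg

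Fix a budget $H\ge1$. The subroutine $\mathrm{Audit}(\mathcal A,B)$ runs a learner $\mathcal A$, called the *incumbent*, on all players. It raises an alarm when it finds evidence that the incumbent's regret has reached the scale $B$. The evidence comes from *probes*, which are copies of the base learners with limited allowances.

Every call uses fresh copies and fresh randomness. Each copy sees feedback only from its own steps. Rounds are numbered from the start of the call.

> **Algorithm 1: $\mathrm{Audit}(\mathcal A,B)$**
>
> 1. **Sampling.** For each level $\ell\in[\Lambda]$, form $G_\ell$ by including each player with probability $2^{-\ell}$. For each player, draw $U_p$ uniformly from $(0,1)$. All draws are independent.
>
> 2. **Probes.** For each $j\in[N]$, start one *group probe* running $\mathcal A_j$ on each $G_\ell$, and $\Lambda$ *solo probes* running $\mathcal A_j$ on each $\{p\}$. Let $S_e$ be the player set of probe $e$.
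>
> 3. **Cycles.** Each player divides its activations into cycles of $Q=1+2N\Lambda$ slots. The first slot is a step of the incumbent. Each other slot is reserved, in the same way for all players, for one pair (learner, level) or (learner, solo copy). If the relevant probe does not step for this player, the player repeats the incumbent's decision from that cycle.
>
> 4. **Accounts.** At the end of round $t$, let $s_e(t)$ count the steps of $e$ in completed cycles, and let $Y_e(t)$ be their total reward. Let $X_e(t)$ be the reward of the incumbent's steps in those same cycles. Define the width and the *debt* by
> $$w_e(t)=2\sqrt{\Lambda s_e(t)},\qquad D_e(t)=X_e(t)-Y_e(t)+w_e(t)+|S_e|.$$
>
> 5. **Allowances.** A group probe is *live* in round $t$ if $D_e(u)\le H$ for all $0\le u<t$. It steps in its slots exactly while it is live. A solo probe of $p$ steps in the $n$th cycle exactly when its debt after cycle $n-1$ is at most $nH/(PU_p)$.
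>
> 6. **Alarm.** Let $n_p(t)$ count the completed cycles of $p$, and let $X_p(t)$ be the reward of the incumbent's steps in them. Let $\underline\mu_p(t)$ be the maximum of $0$ and all values $(Y_e(u)-\sqrt{\Lambda s_e(u)})/s_e(u)$, over solo probes $e$ of $p$ and rounds $u\le t$ with $s_e(u)\ge1$. Return at the end of round $t$ if either test holds:
>    - **(A1)** A probe on some $G_\ell$ is live in round $t$, and $Y_e(t)-X_e(t)-w_e(t)>2^{-\ell}B$.
>    - **(A2)** For some $p$, $\;n_p(t)\underline\mu_p(t)-X_p(t)-\sqrt{\Lambda n_p(t)}>U_pB$.

> **Algorithm 2: $\mathrm{AuditAgg}(H)$**
>
> For stages $k=0,1,2,\dots$, and for $j=1,\dots,N$, call $\mathrm{Audit}(\mathcal A_j,2^k)$. Stop when the schedule ends.

The allowance $1/U_p$ in step 5 is the central choice. Most players are examined briefly, and a few in depth. A player's chance of triggering an alarm then grows linearly with its regret beyond a fixed floor. Test (A2) therefore responds to the *sum* of the large regrets, however they are distributed. Test (A1) handles the many small ones.

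### 3.2 Regret analysis

Proofs for this subsection are in Appendix A. We begin with the guarantee for one call.

**Lemma 3.** *Condition on the history before a call of $\mathrm{Audit}(\mathcal A,B)$. Let $\bar\rho$ be the expected regret that the incumbent's steps would have if the call were never stopped.*

*(a) The probability of an alarm is at most $(\Lambda+1)\bar\rho/B+1/(4P)$.*

*(b) The expected regret of the call is at most $3N\Lambda\bar\rho+N\Lambda^2H+1$.*

*(c) If the list has profile $(C,\Gamma)$, the expected regret of the call is also $O(N\Lambda^2(B+W))$, where*
$$W=H+\Lambda CP/H+\Gamma+M.$$

Part (c) holds however bad the incumbent is. Doubling $B$ gives the main result.

**Theorem 4.** *For all tasks, every schedule, every $H\ge1$, and every profile $(C,\Gamma)$ of the list, $\mathrm{AuditAgg}(H)$ satisfies*
$$\mathbb E[\mathcal R]\le O(N^2\Lambda^4)\left(H+\frac{CP}{H}+\Gamma+M\right).$$

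**Comparison with the baseline.** The private regret now appears linearly and does not interact with $H$. Suppose $N$ is polylogarithmic and the candidate assumptions have a common $C$. Then $H=\sqrt{CP}$ attains $\tilde O(\sqrt{CP}+\Gamma+M)$ under all of them at once, however much their values of $\Gamma$ differ.

More generally, suppose assumption $j$ gives profile $(C_j,\Gamma_j)$. Targets $R_j\ge\Gamma_j+M$ are simultaneously achievable, up to the factor $\tilde O(N^2)$, whenever
$$R_iR_j\ge C_jP\quad\text{for all }i,j.\tag{2}$$
To see this, take $H=\min_iR_i$.

**Fallback guarantee.** One call of Audit is enough to protect an algorithm about which nothing is known.

**Theorem 5.** *Consider the concurrent schedule. Suppose a single-task learner satisfies (S) with a known $C$. Any multitask algorithm $\mathcal A$ can be wrapped, as a black box, so that*
$$\mathbb E[\mathcal R]\le O\big(\log^3(2MT)\big)\left(\min\{R_{\mathcal A},\,M\sqrt{CT}\}+\sqrt{CT}\right),$$
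*where $R_{\mathcal A}$ is the unknown expected regret of $\mathcal A$ on the actual tasks.*

### 3.3 Lower bounds

The following is the Pareto frontier argument of Lattimore (2015), applied to identical tasks. Appendix B contains a proof.

**Theorem 6.** *Consider the concurrent schedule with $K\ge2$ Bernoulli arms, and let $0<R\le MT/64$. Suppose an algorithm has expected regret at most $R$ whenever the $M$ tasks are identical. Then, for some identical tasks with arm 1 optimal, its expected regret is at least $(K-1)MT/(300R)$.*

**Theorem 4 is tight.** Let $T\ge MK$, and take two learners: "always pull arm 1," and pooled UCB. When arm 1 is optimal, the profile is $(1,0)$. On any identical tasks, it is $(\tilde O(K),O(MK))$, by Appendix C.2 with $\epsilon=0$. For every $H\in[\sqrt P,\sqrt{KP}]$, Theorem 4 gives regrets $\tilde O(H)$ and $\tilde O(KP/H)$ in these two cases. By Theorem 6, their product cannot be improved beyond logarithms. Thus the trade-off (2) is already present for identical tasks.

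**Theorem 5 is tight.** Let $\mathcal A$ always pull arm 1, and take $R=\tilde O(M\sqrt{KT})$ with $T$ large enough. Any wrapper then pays $\tilde\Omega(\sqrt{KT})$ on some instance with $R_{\mathcal A}=0$.

## 4 Learning with Unknown Similarity

Proofs for this section are in Appendix C.

### 4.1 Tasks that share only a model class

**Corollary 7.** *Consider the concurrent schedule and $N$ single-task learners. Suppose one of them has expected regret at most $\sqrt{Cs}$ on each task for all $s\le T$, where $C\ge1$. Without knowing $C$ or which learner this is, one can achieve*
$$\frac{\mathbb E[\mathcal R]}{M}\le\tilde O\left(N^2\sqrt{CT}\Big(1+\frac{\sqrt C}{M}\Big)\right).$$

Model selection is therefore free, up to $\tilde O(N^2)$, once $M\ge\sqrt C$. The reward functions need not be related in any other way.

The threshold is sharp. Take the learners "arm 1," with $C=1$, and UCB, with $C=\tilde O(K)$. For large $T$, Theorem 6 allows both rates only if $M=\tilde\Omega(\sqrt K)$.

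For example, consider stochastic contextual bandits with $K$ actions and nested finite policy classes $\Pi_1\subseteq\dots\subseteq\Pi_N$, each of size at least two. Suppose $\Pi_j$ contains a best policy of $\Pi_N$ for each task. EXP4 with doubling has regret $O(\sqrt{Ks\ln|\Pi_j|})$ (Auer et al., 2002). Corollary 7 gives regret $\tilde O(N^2\sqrt{KT\ln|\Pi_j|})$ per task once $M\ge\sqrt{K\ln|\Pi_j|}$. This is the guarantee asked for by Foster et al. (2020), which Marinov and Zimmert (2021) showed to be impossible for one task.

### 4.2 $\epsilon$-MPMAB with unknown $\epsilon$

In an $\epsilon$-multi-player multi-armed bandit ($\epsilon$-MPMAB) instance, there are $K\ge2$ arms, and $|\mu_i^p-\mu_i^{p'}|\le\epsilon$ for all $i,p,p'$. Write $\Delta_i^p$ for the gaps. The *subpar* arms are $\mathcal I_\epsilon=\{i:\max_p\Delta_i^p>5\epsilon\}$, and $\mathcal I_\epsilon^C$ is the complement.

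**Corollary 8.** *One algorithm, given only $M$, $K$ and $P$, satisfies the following for every schedule, every $\epsilon\in[0,1]$, and every $\epsilon$-MPMAB instance:*
$$\mathbb E[\mathcal R]\le\tilde O\left(\sqrt{KP}+\min\Big\{\sqrt{(|\mathcal I_\epsilon^C|-1)MP},\ \epsilon P\Big\}+M(|\mathcal I_\epsilon|+1)\right).$$
*For the concurrent schedule with $T\ge M$, this is at most*
$$\tilde O\left(\sqrt{|\mathcal I_\epsilon|MT}+M\sqrt{(|\mathcal I_\epsilon^C|-1)T}+M|\mathcal I_\epsilon|\right).$$

The last expression is the known-$\epsilon$ bound of Wang et al. (2021, Theorem 8), which nearly matches their lower bound. Taking $\epsilon=1$ shows that the same algorithm has regret $\tilde O(M\sqrt{KT})$ on all instances. The conjectured $\sqrt K$ price of adaptation is therefore avoidable.

This is consistent with their gap-dependent impossibility result (their Theorem 11). For an algorithm with worst-case regret of order $M\sqrt{KT}$, each of the $MK$ terms in that lower bound is $O(\sqrt T/(M\sqrt K))$. The terms sum to only $O(\sqrt{KT})$.

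### 4.3 A shared representation of unknown rank

**Corollary 9.** *Consider $M$ concurrent linear bandit tasks in $\mathbb R^d$, with fixed action sets, actions and parameters of norm at most one, and rewards in $[0,1]$. Suppose the parameters lie in a subspace of unknown dimension $k\ge1$. One can achieve*
$$\mathbb E[\mathcal R]\le\tilde O\big(M\sqrt{dkT}+d^{3/2}k\sqrt T\big).$$

This matches the known-rank bound of Hu et al. (2021) whenever $M\ge d\sqrt k$.

## 5 Related Work and Comparisons

### 5.1 Multitask bandits

Wang et al. (2021) introduced the $\epsilon$-MPMAB problem. Its extensions to reinforcement learning (Zhang and Wang, 2021) and to general schedules (Wang et al., 2022) assume that $\epsilon$ is known.

Sessa et al. (2023) adapt their kernel UCB algorithm to an unknown similarity parameter by a misspecification test. Khodak et al. (2023) tune mirror descent across a sequence of tasks, and Schur et al. (2023) learn a common kernel. Each of these works treats a particular family of learners. Theorem 4 uses the learners only as black boxes.

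### 5.2 Model selection and randomized testing

Lower bounds for single-task adaptation appear in Lattimore (2015), Locatelli and Carpentier (2018), and Marinov and Zimmert (2021).

Our algorithm draws on several earlier ideas:

- Rejecting a learner by comparing its reward with another's lower confidence bound is used in regret balancing (Pacchiano et al., 2020).
- Random tests at many scales are used across time in nonstationary learning (Auer et al., 2019; Wei and Luo, 2021). They also appear in Levin's work investment strategy in property testing (see Goldreich, 2017).
- The thresholds $U_pB$ resemble priority sampling (Duffield et al., 2007).
- Spending against a baseline resembles conservative bandits (Wu et al., 2016).

What is new, to our knowledge, is auditing across tasks with untrusted learners, and the resulting separation of shared from private regret.

## 6 Conclusion and Future Work

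For learners whose guarantees survive subsampling of the tasks, model selection costs no more than it does for identical tasks, up to logarithms and factors of $N$. The regret that tasks pay separately needs no trade-off.

Our guarantees concern gap-independent collective regret, and an individual player may do worse than it would alone. We have not optimized the factor $N^2\Lambda^4$, and the best dependence on $N$ is open. The analysis also uses stationary tasks and a schedule fixed in advance. Removing either assumption is a natural next step.

## Appendix A: Proof of the Upper Bounds in Section 3

### A.1 Proof overview

We first define an event on which all reward sums concentrate. Appendices A.3–A.5 then prove the three parts of Lemma 3, and Appendices A.6–A.7 deduce the theorems.

Condition on the history before a call, so that its schedule is fixed. Draw the sets $G_\ell$ and the variables $U_p$. Then draw an independent *full run* for each copy:

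- For the incumbent and each group probe, this is a run on the thinning given by its slot, with no stopping.
- For a solo probe of $p$, it is a run of $T_p$ steps.

Each copy sees only its own feedback, so the call can be generated by revealing a prefix of each full run. In particular, **the incumbent's full run is independent of all the $G_\ell$ and $U_p$.**

Let $\rho_p(t)$ be the regret of the incumbent's first $n_p(t)$ steps for player $p$. Let $\rho_p^\infty$ be its regret for $p$ in the full run, so that $\bar\rho=\mathbb E\sum_p\rho_p^\infty$. For a probe $e$, let $\mathcal R_e(t)$ and $\rho_e(t)$ be the regrets of the steps counted in $Y_e(t)$ and $X_e(t)$, respectively.

### A.2 Event $\mathcal E$

Call a set of $s$ steps *accurate* if its total reward is within $\sqrt{\Lambda s}$ of the sum of the mean rewards of its decisions. Continue the process with alarms ignored, and let $\mathcal E$ be the event that all the following sets are accurate:

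1. For every $p$ and $n$: the incumbent's first $n$ steps for $p$.
2. For every solo probe and every $s$ that it reaches: its first $s$ steps, and, separately, the incumbent's steps in the same cycles.
3. For every group probe and round $t$: the steps of its full run in cycles completed by $t$, and, separately, the incumbent's steps in those cycles.

Order the steps of each run by round and then by player. Given the $G_\ell$, every set above is a fixed set of steps of one full run, except for the incumbent's sets in item 2. Those are selected predictably once we also condition on $U_p$ and the probe's full run, because step 5 uses only earlier cycles.

The Azuma–Hoeffding inequality therefore bounds each failure probability by $2e^{-2\Lambda}$. There are at most $P$ rounds and at most $5N\Lambda P$ sets. Hence
$$\Pr(\mathcal E^c)\le10N\Lambda Pe^{-2\Lambda}\le\frac1{4P}.$$

On $\mathcal E$, we have
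$$\big|Y_e-X_e-(\rho_e-\mathcal R_e)\big|\le w_e.\tag{3}$$
Since $\rho_e\ge0$, this implies
$$\mathcal R_e-\rho_e+|S_e|\ \le\ D_e\ \le\ \mathcal R_e+2w_e+|S_e|.\tag{4}$$
These bounds hold at all times for solo probes. For a group probe, they hold at time $0$ and at the end of every round in which it is live. At those times, $\rho_e(t)=\sum_{p\in S_e}\rho_p(t)$.

### A.3 Proof of Lemma 3(a)

Assume $\mathcal E$. By (3), test (A1) at level $\ell$ implies $\sum_{p\in G_\ell}\rho_p^\infty>2^{-\ell}B$. The left side has mean $2^{-\ell}\bar\rho$, so this has probability at most $\bar\rho/B$.

On $\mathcal E$, we also have $\underline\mu_p(t)\le\mu_*^p$. The left side of (A2) is therefore at most $\rho_p(t)$, and (A2) implies $U_p<\rho_p^\infty/B$. The probability that this holds for some $p$ is at most $\bar\rho/B$.

A union bound over the $\Lambda$ levels, test (A2), and $\mathcal E^c$ completes the proof. ∎

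### A.4 Proof of Lemma 3(b)

Let $\rho^{\rm stop}$ be the regret of the steps that the incumbent actually takes. Define the *excess* of a probe as the sum, over its steps, of its gap minus the incumbent's gap in the same cycle. The regret of the call is at most $Q\rho^{\rm stop}$ plus the sum of all excesses. Assume $\mathcal E$.

**Group probes.** A probe that is never live has no excess. Otherwise, let $t$ be the last round of the call in which it is live. Each of its players contributes at most one step outside the cycles completed by round $t-1$. By (4), its excess is at most
$$\mathcal R_e(t-1)-\rho_e(t-1)+|S_e|\le D_e(t-1)\le H.$$

**Solo probes.** Apply the same argument to the last cycle in which a solo probe of $p$ steps. Its excess is at most $T_pH/(PU_p)$, and it is also at most $T_p$. Since $H\ge1$,
$$\mathbb E\min\Big\{1,\frac H{PU_p}\Big\}\le\frac HP(1+\ln P).$$

Summed over all probes, these bounds have expectation at most $N\Lambda H(2+\ln P)\le N\Lambda^2H$. On $\mathcal E^c$, the regret is at most $P$. Since $Q\le3N\Lambda$,
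$$\mathbb E[\text{regret of the call}]\le3N\Lambda\,\mathbb E[\rho^{\rm stop}]+N\Lambda^2H+1.\tag{5}$$
Part (b) follows from $\mathbb E[\rho^{\rm stop}]\le\bar\rho$. ∎

### A.5 Proof of Lemma 3(c)

By (5), it suffices to prove that $\mathbb E[\rho^{\rm stop}]=O(\Lambda(B+W))$. Put
$$\kappa=49\Lambda C,\qquad A=B+3\kappa P/H.$$
Define the small and large parts of each player's regret by
$$y_p(t)=\min\{\rho_p(t),H\},\qquad z_p(t)=\big(\rho_p(t)-H-\kappa T_p/H\big)_+.$$
Then
$$\sum_p\rho_p(t)\le\sum_py_p(t)+\sum_pz_p(t)+\kappa P/H.\tag{6}$$

**Step 1: three further events.**

Let $\mathcal F_1$ be the event that, for every $p$ and $s\le T_p$, some solo copy of $\mathcal A_{\rm solo}$ for $p$ has regret at most $2\sqrt{Cs}$ in the first $s$ steps of its full run. By (S), Markov's inequality, and the independence of the $\Lambda$ copies, $\Pr(\mathcal F_1^c)\le P2^{-\Lambda}$.

Let $\mathcal F_2$ be the event that, for every round $t$,
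$$z_p(t)\le AU_p\ \text{ for all }p\quad\Longrightarrow\quad\sum_pz_p(t)\le\Lambda A.$$
Given the incumbent's full run, the premise has probability
$$\prod_p\big(1-z_p(t)/A\big)_+\le\exp\Big(-\sum_pz_p(t)/A\Big).$$
Hence $\Pr(\mathcal F_2^c)\le Pe^{-\Lambda}$.

Let $\mathcal F_3$ be the event that, for every round $t$ and level $\ell$,
$$\sum_py_p(t)\le2^{\ell+1}\Big(\sum_{p\in G_\ell}y_p(t)+\Lambda H\Big).$$
We have $1-e^{-x}\ge x/2$ on $[0,1]$. Given the incumbent's full run, it follows that
$$\mathbb E\exp\Big(-\sum_{p\in G_\ell}\frac{y_p(t)}H\Big)\le\exp\Big(-2^{-\ell-1}\sum_p\frac{y_p(t)}H\Big).$$
Markov's inequality and a union bound give $\Pr(\mathcal F_3^c)\le P\Lambda e^{-\Lambda}$.

The event $\mathcal F=\mathcal E\cap\mathcal F_1\cap\mathcal F_2\cap\mathcal F_3$ thus has probability at least $1-1/P$. The pathwise bounds in Steps 2 and 3 hold on $\mathcal F$, for any round $t$ of the call that ends without an alarm.

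**Step 2: the large parts.**

Fix $p$ with $n=n_p(t)\ge1$, and define
$$h=\frac{nH}{2PU_p},\qquad m=\min\Big\{\frac n2,\frac{h^2}\kappa\Big\},\qquad s=\lfloor m\rfloor.$$
We claim that
$$\rho_p(t)\le U_pB+n\sqrt{2\kappa/m}.\tag{7}$$
If $s=0$, then $m<1$, and (7) follows from $\rho_p(t)\le n$.

Otherwise, take the copy that $\mathcal F_1$ provides for $(p,s)$. While it has taken at most $s$ steps, (4) bounds its debt by
$$2\sqrt{Cs}+4\sqrt{\Lambda s}+1\le\sqrt{\kappa s}\le h.$$
Its allowance is at least $h$ in each cycle numbered between $n/2$ and $n$. There are at least $n/2\ge s$ such cycles, so it has taken at least $s$ steps by the end of cycle $n$. The accuracy of its first $s$ steps gives
$$\mu_*^p-\underline\mu_p(t)\le\big(2\sqrt C+2\sqrt\Lambda\big)/\sqrt s.$$
The left side of (A2) is therefore at least
$$\rho_p(t)-n\big(\mu_*^p-\underline\mu_p(t)\big)-2\sqrt{\Lambda n}\ \ge\ \rho_p(t)-n\sqrt{\kappa/s}.$$
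Since (A2) does not hold and $s\ge m/2$, we obtain (7).

By the definition of $m$ and the AM–GM inequality,
$$n\sqrt{2\kappa/m}=\max\Big\{2\sqrt{\kappa n},\ \frac{2\sqrt2\,\kappa PU_p}H\Big\}\le H+\frac{\kappa T_p}H+\frac{3\kappa PU_p}H.$$
Thus $z_p(t)\le AU_p$. This also holds when $n_p(t)=0$. By $\mathcal F_2$,
$$\sum_pz_p(t)\le\Lambda A.\tag{8}$$

**Step 3: the small parts.**

Let $\mathcal R_\ell^\infty$ be the full-run regret of $\mathcal A_{\rm group}$ on $G_\ell$. Call level $\ell$ *good* if
$$\psi_\ell:=\mathcal R_\ell^\infty+4\sqrt{\Lambda P(G_\ell)}+|G_\ell|\le H.$$
With $q=2^{-\ell}$, condition (G) and Jensen's inequality give
$$\mathbb E[\psi_\ell]\le5\sqrt{\Lambda CqP}+q(\Gamma+M)\le5\sqrt{qHW}+qW.$$

Set $\ell^*=\lceil\log_2(1600W/H)\rceil$. For $\ell\ge\ell^*$, the last expression is at most $H/4$. These levels are therefore good independently, each with probability at least $3/4$.

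Let $L$ be the smallest integer $\ell\ge\ell^*$ that is either a good level or larger than $\Lambda$. Then $\Pr(L\ge\ell^*+r)\le4^{-r}$ for every integer $r\ge0$, and so
$$\mathbb E[2^L]\le2^{\ell^*+1}\le6400\,W/H.\tag{9}$$

Suppose $L\le\Lambda$, and let $e$ be the probe running $\mathcal A_{\rm group}$ on $G_L$. By (4) and induction on the round, its debt never exceeds $\psi_L\le H$, so it is always live. Since (A1) does not hold, (3) gives
$$\sum_{p\in G_L}\rho_p(t)\le2^{-L}B+\mathcal R_e(t)+2w_e(t)\le2^{-L}B+H.$$
By $\mathcal F_3$,
$$\sum_py_p(t)\le2B+4\Lambda H2^L.\tag{10}$$
If $L>\Lambda$, then (10) still holds, because its left side is at most $P\le2^L$.

**Step 4: conclusion.**

Let $\tau$ be the last round of the call. For each player, the incumbent takes at most one step outside the cycles completed by round $\tau-1$. Apply (6), (8) and (10) with $t=\tau-1$; these bounds are trivial if $\tau=1$. On $\mathcal F$, we obtain
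$$\rho^{\rm stop}\le\Lambda A+2B+4\Lambda H2^L+\kappa P/H+M.$$
Outside $\mathcal F$, we have $\rho^{\rm stop}\le P$. Taking expectations and using (9) and $\kappa P/H\le49W$ gives $\mathbb E[\rho^{\rm stop}]=O(\Lambda(B+W))$. ∎

### A.6 Proof of Theorem 4

We have $W\le\Lambda(H+CP/H+\Gamma+M)$, so it suffices to prove $\mathbb E[\mathcal R]=O(N^2\Lambda^3W)$. This is immediate if $W>P$. Assume $W\le P$, and set $k^*=\lceil\log_2(16\Lambda W)\rceil=O(\Lambda)$.

When the incumbent is $\mathcal A_{\rm group}$, condition (G) with $q=1$ gives $\bar\rho\le\sqrt{CP}+\Gamma\le W$. By Lemma 3(a), this call in any stage $k\ge k^*$ raises an alarm with conditional probability at most $1/8+1/8$. A call without an alarm lasts until the schedule ends. Stage $k^*+r$ is therefore reached with probability at most $4^{-r}$.

Each stage has at most $N$ calls. Applying Lemma 3(c) conditionally to each call gives
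$$\mathbb E[\mathcal R]\le O(N^2\Lambda^2)\sum_{k\ge0}4^{-(k-k^*)_+}(2^k+W)=O(N^2\Lambda^2)\big(2^{k^*}+k^*W\big)=O(N^2\Lambda^3W).\quad∎$$

### A.7 Proof of Theorem 5

Let the list consist of one learner, which runs the given single-task learner separately for each player. Set $H=\sqrt{CT}$ and $B=M\sqrt{CT}$. The list has profile $(C,B)$, and $W\le4\Lambda B$.

Call $\mathrm{Audit}(\mathcal A,B)$ once. If it raises an alarm, run fresh single-task learners for the remaining rounds.

Regret is nondecreasing in time, so $\bar\rho\le R_{\mathcal A}$. By Lemma 3(b) and (c), the call has expected regret at most
$$\min\big\{3\Lambda R_{\mathcal A}+\Lambda^2H+1,\ O(\Lambda^3B)\big\}.$$
By Lemma 3(a), the remaining rounds have expected regret at most
$$B\Pr(\text{alarm})\le\min\{(\Lambda+1)R_{\mathcal A}+H,\ B\}.$$
Adding the two bounds proves the theorem. ∎

## Appendix B: Proof of the Lower Bound

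Let $P=MT$ and $\Delta=16R/P\le1/4$. In instance $\nu_1$, every player has mean $1/2$ on arm 1 and $1/2-\Delta$ on the other arms. For $i\ge2$, instance $\nu_i$ raises the mean of arm $i$ to $1/2+\Delta$ for every player. Let $n_i$ be the total number of pulls of arm $i$.

The regret assumption and Markov's inequality give
$$\Pr\nolimits_{\nu_1}(n_i\ge P/2)\le\frac{2R}{\Delta P}=\frac18,\qquad\Pr\nolimits_{\nu_i}(n_i<P/2)\le\frac18.$$
By the Bretagnolle–Huber inequality, these two probabilities sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence between the two laws of the interaction. Hence $\mathrm{KL}\ge\ln2$. The divergence decomposition gives
$$\mathrm{KL}=\mathbb E_{\nu_1}[n_i]\cdot2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le12\Delta^2\,\mathbb E_{\nu_1}[n_i].$$
For both tools, see Lattimore and Szepesvári (2020, Theorem 14.2 and Lemma 15.1). Summing over $i\ge2$, the regret on $\nu_1$ is at least
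$$\frac{(K-1)\ln2}{12\Delta}\ge\frac{(K-1)MT}{300R}.\quad∎$$

## Appendix C: Proofs for Section 4

### C.1 Proof of Corollary 7

Turn each single-task learner into a multitask learner by running a separate copy for each player. The resulting list has profile $(C,M\sqrt{CT})$. Apply Theorem 4 with $H=M\sqrt T$, for which $CP/H=C\sqrt T$. ∎

### C.2 Proof of Corollary 8

We use a simplified form of the RobustAgg learner of Wang et al. (2021). It takes the smaller of two confidence bounds, as in Zhang and Wang (2021).

Let $\lambda=\ln(2KP)$. When $\mathcal A_\eta$ runs on $S$, player $p$ pulls an arm maximizing
$$\min\Big\{\hat\mu_i^p+\sqrt{\lambda/n_i^p},\ \ \hat\mu_i+\sqrt{\lambda/n_i}+\eta\Big\}.$$
Here $\hat\mu_i^p$ and $n_i^p$ are the player's own empirical mean and count, while $\hat\mu_i$ and $n_i$ pool all players in $S$. A term with count zero is $+\infty$.

The list uses $\eta=(3/2)^r/P$ for $0\le r\le\lceil\log_{3/2}P\rceil$, so $N=O(\log P)$. Consider the smallest such $\eta\ge\epsilon$. It satisfies $\eta\le\frac32\epsilon+1/P$.

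Apply Azuma–Hoeffding to the first $n$ pulls of each arm, both per player and pooled. With probability at least $1-4KPe^{-2\lambda}\ge1-1/P$, at all times,
$$|\hat\mu_i^p-\mu_i^p|\le\sqrt{\lambda/n_i^p},\qquad|\hat\mu_i-\mu_i^p|\le\sqrt{\lambda/n_i}+\epsilon.$$
Failure adds at most $P(S)/P$ to the expected regret. On success, every index is optimistic, so each pull of $i$ by $p$ satisfies
$$\Delta_i^p\le\min\Big\{2\sqrt{\lambda/n_i^p},\ \ 2\sqrt{\lambda/n_i}+\eta+\epsilon\Big\}.\tag{11}$$

**Subpar arms.** The gaps of one arm differ across players by at most $2\epsilon$. Thus $\Delta_i^p>3\epsilon$ for all $p$ when $i\in\mathcal I_\epsilon$. It follows that $\eta+\epsilon\le\frac56\Delta_i^p+1/P$, and (11) gives $\Delta_i^p\le12\sqrt{\lambda/n_i}+6/P$.

At the $v$th pull of arm $i$, we have $n_i\ge v-|S|$. Bound the cost of each of the first $|S|$ pulls by one, sum over the rest, and apply Cauchy–Schwarz. The subpar arms cost at most
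$$|S|\,|\mathcal I_\epsilon|+24\sqrt{\lambda KP(S)}+6P(S)/P.$$

**Other arms.** Let $k=|\mathcal I_\epsilon^C|$. If $k=1$, the remaining arm is optimal for every player and costs nothing. Suppose $k\ge2$. By (11), the $v$th pull of a given arm by player $p$ costs at most $3\sqrt{\lambda/v}$. These arms therefore cost $p$ at most
$$6\sqrt{\lambda kT_p}\le9\sqrt{\lambda(k-1)T_p}.$$
They also cost $p$ at most $5\epsilon T_p$.

**The profile.** Averaging over $S$ and using $\sum_p\sqrt{T_p}\le\sqrt{MP}$ gives (G) with
$$C=576\lambda K,\qquad\Gamma=M|\mathcal I_\epsilon|+7+\min\big\{9\sqrt{\lambda(k-1)MP},\ 5\epsilon P\big\}.$$
For one player, the first bound in (11) gives expected regret at most $6\sqrt{\lambda Ks}+1$ in $s$ steps, so (S) holds as well. Theorem 4 with $H=\sqrt{KP}$ proves the first claim.

For the second claim, use $K\le2(K-1)=2(|\mathcal I_\epsilon|+k-1)$ and $M\le\sqrt{MT}$. ∎

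### C.3 Proof of Corollary 9

We use two published bounds, both under the norm assumptions of the corollary.

- OFUL has regret $\tilde O(d\sqrt s)$ in the first $s$ rounds of one task (Abbasi-Yadkori et al., 2011).
- For $m$ concurrent tasks whose parameters lie in a subspace of known dimension $r$, MTLR-OFUL has regret $\tilde O(m\sqrt{drT}+d\sqrt{rmT})$ (Hu et al., 2021).

Both hold with probability $1-\delta$, with polylogarithmic dependence on $1/\delta$. Taking $\delta=1/P$ gives the same bounds in expectation.

Let $r$ range over $d$ and the powers of two below $d$. The learner $\mathcal A_r$ runs separate copies of OFUL if $|S|\le5r$, and MTLR-OFUL with rank $r$ otherwise. In the first case, $|S|d\sqrt T\le d\sqrt{5r|S|T}$.

Some $r$ satisfies $k\le r\le2k$. The list therefore has a profile with $C=\tilde O(d^2k)$ and $\Gamma=\tilde O(M\sqrt{dkT})$. Apply Theorem 4 with $H=M\sqrt{dT}$. ∎
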